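\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\D}{\mathcal{D}}
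\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\wh}{\widehat}
\newcommand{\dd}{\,\mathrm{d}}

\title{Robustly Learning Monotone Single-Index Distributions\\ with the Optimal Approximation Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constant-factor agnostic learners for monotone single-index models compete with the best total loss. Their guarantee says little when the labels are random, as in logistic regression. We study the version of the task in which the learner pays only for misspecification. It must predict the whole conditional law of the label, in average Kolmogorov distance, and it competes with every model in which this law increases stochastically with one projection of the input. The direction, the link and the noise are all unknown.

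For Gaussian inputs we determine the approximation ratio of this task, up to constants and for statistical query algorithms. We give a polynomial-time proper learner with error $O(\opt\log(1/\opt))+\eps$. More generally, ratio $O(1+\log(1/\opt)/K)$ is attainable in time $d^{O(K)}$ times a dimension-free quasi-polynomial factor, and we prove a matching lower bound for every $K$ up to order $\log(1/\opt)$. The polynomial-time learner extends to every isotropic log-concave marginal, with error $O(\opt\log^4(1/\opt))+\eps$.
\end{abstract}

\section{Introduction}

In a single-index model (SIM), the label $y$ depends on the input $\x\in\R^d$ only through a projection $\w\cdot\x$. The algorithmic theory of SIMs with an unknown monotone link has two branches. The first~\cite{KS09,KKSK11} allows random labels and assumes that the model is correct. The second allows adversarial labels. Its main result for Gaussian inputs is due to Wang, Zarifis, Diakonikolas and Diakonikolas~\cite{WZDD25}, who find in polynomial time a monotone SIM whose square loss is within a universal constant factor of the best one.

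Neither branch covers random labels that follow the model only approximately. The optimal square loss includes the variance of the labels, and a constant factor multiplies that variance too. For Gaussian logistic regression with a unit weight vector, the constant prediction $1/2$ is already within a factor $1.25$ of optimal. One would like the error to scale with the \emph{misspecification} alone. For random labels one would also like to learn their law, since quantiles, prediction intervals and tail probabilities are not determined by the mean.

We work with the general monotone model $y=g(\w\cdot\x,\zeta)$, where $\zeta$ is independent of $\x$ and $g$ is nondecreasing in its first argument. It contains Han's generalized regression model~\cite{Han87} and is known in statistics as the distributional single-index model~\cite{HKZ23,BHL23}. Special cases include generalized linear models, monotone links with arbitrary additive noise, and ordinal, censored and proportional hazards regression. We describe conditional laws by their tail functions, writing $P(t|\x)$ for the probability that $y>t$ given $\x$.

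\begin{definition}[Monotone Kernels]
A \emph{monotone kernel} is a family $Q(\cdot|z)$, $z\in\R$, of tail functions of probability laws on $\R$ such that $Q(t|z)$ is nondecreasing in $z$ for every $t$. Its \emph{length} is the supremum of $\sum_i\sup_t|Q(t|z_{i+1})-Q(t|z_i)|$ over finite increasing sequences $(z_i)$. For $L\ge1$, the class $\mathcal M_L$ consists of the conditional laws $Q(t|\w\cdot\x)$, where $\|\w\|_2=1$ and $Q$ is a monotone kernel of length at most $L$.
\end{definition}

Labels with $m$ possible values give length at most $m-1$. If $y=\sigma(z)+\zeta$ with $|\sigma|\le B$ and $\zeta$ has density at most $A$, the length is at most $2AB$. We assume neither continuity nor any moment of $y$. The length will affect our running times but not our approximation ratios. Some dependence on it is necessary, because a staircase with $L$ unknown values takes $\Omega(L)$ samples to learn.

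\begin{problem}[Robustly Learning Single-Index Distributions]\label{prob}
Let $\D$ be a distribution on $\R^d\times\R$ with marginal $\D_\x$ and conditional law $\D(t|\x)$. For conditional laws $P,P'$, let
\[
\dist(P,P')=\E_{\x\sim\D_\x}\Big[\sup_{t\in\R}|P(t|\x)-P'(t|\x)|\Big],\qquad \err(P)=\dist(P,\D).
\]
Given $\eps$, $L$ and i.i.d.\ samples from $\D$, output $P$ whose error is competitive with $\opt=\inf_{P'\in\mathcal M_L}\err(P')$. The learner is \emph{proper} if $P\in\mathcal M_L$.
\end{problem}

If labels are drawn from a model in $\mathcal M_L$ and an adversary then changes them with total probability $\eta$, we have $\opt\le\eta$, however noisy the model is. The supremum is inside the expectation, so a small error is a strong conclusion. For every loss whose total variation in $y$ is at most $1$, best-responding to $P$ has risk within $2\,\err(P)$ of the \emph{Bayes} risk, by integration by parts. For binary labels, $\err$ is the $L_1$ distance to $\E[y|\x]$. We ask:
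\begin{center}
\emph{What approximation ratio can be achieved efficiently\\ when both the monotone link and the label noise are unknown?}
\end{center}
For Gaussian inputs, the answer is $\Theta(\log(1/\opt))$.

\begin{theorem}[Polynomial-Time Learning]\label{thm:poly}
There are algorithms for Problem~\ref{prob} that use $\poly(d,L,1/\eps)$ samples and time and, with probability at least $9/10$, do the following.
\begin{enumerate}
\item If $\D_\x$ is the standard Gaussian, output $P\in\mathcal M_L$ with $\err(P)\le C\,\opt\log(e/\opt)+\eps$.
\item If $\D_\x$ is an unknown isotropic log-concave distribution, output $P$ that depends on $\x$ through a single projection and has $\err(P)\le C\,\opt\log^4(e/\opt)+\eps$.
\end{enumerate}
Here $C$ is a universal constant.
\end{theorem}

The next two theorems show that part 1 is optimal, and describe how the ratio improves with more time.

\begin{theorem}[Trading Time for Accuracy]\label{thm:trade}
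Let $\D_\x$ be the standard Gaussian. For every integer $K\ge1$ there is a proper learner that uses $d^{O(K)}2^{\polylog(L/\eps)}$ samples and time and, with probability at least $9/10$, achieves
\[
\err(P)\le C\Big(1+\frac{\log(1/\opt)}{K}\Big)\opt+\eps .
\]
\end{theorem}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
There is a universal $c>0$ such that the following holds for $0<\eta<c$, integers $1\le K\le c\log(1/\eta)$, and $d\ge\log^4(1/\eta)$. Consider instances with standard Gaussian marginal, $L=1$, $O(\log(1/\eta))$ label values and $\opt\le\eta$. Suppose a statistical query (SQ) algorithm, proper or not, achieves error $c\,\eta\log(1/\eta)/K$ with probability $2/3$ on each of them. Then it makes at least $e^{c\sqrt d}$ queries, or a query of tolerance below $d^{-K/8}$.
\end{theorem}

In particular, a sufficiently large constant ratio is attainable in quasi-polynomial time, and the exponent of $d$ that it requires is $\Theta(\log(1/\opt))$.

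\medskip
\noindent\textbf{Comparison to Prior Work}
Our starting point is~\cite{WZDD25}, which builds on~\cite{ZWDD24,ZWDD25}. The guarantees in these papers, and the $O(\sqrt{\opt})$-type guarantee of~\cite{GGKS23}, are relative to the total loss. So are the more recent approximation schemes for biased ReLUs and halfspaces~\cite{PTAS} and for multi-index classes~\cite{DKM26}, and the constant-factor learner for affine halfspaces under log-concave marginals~\cite{Zhe26}. An approximation scheme with ratio $1+\gamma$ still loses $\gamma$ times the label variance. Our theorems do not imply these results, which remain stronger for nearly deterministic labels. Extending monotone SIM learning to log-concave marginals was proposed in~\cite{WZDD25}. Part 2 of Theorem~\ref{thm:poly} does so for our objective, where Theorem~\ref{thm:lower} rules out a constant ratio for efficient SQ algorithms.

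Robust algorithms for random labels have been developed for a \emph{known} link. Awasthi, Das, Kong and Sen~\cite{ADKS22} obtain parameter error $\eta^{1-o(1)}$ for several generalized linear models with an $\eta$ fraction of corruptions. Das, Chatterjee and Batra~\cite{DCB26} obtain $O(\sqrt\eta)$ for a class of smooth links with additive noise. Both also tolerate corrupted inputs, which we do not consider. Work on the distributional SIM~\cite{HKZ23,BHL23} concerns consistency and rates when the model is correct, and Li, Han and Jun~\cite{LHJ26} study the statistical side of $L_1$ misspecification for conditional means. To our knowledge, no efficient algorithm with error nearly linear in $\opt$ was known for Problem~\ref{prob}, even for Gaussian inputs.

\subsection{Technical Overview}

A natural attempt is to threshold the labels at one level and learn $\w$ from the resulting bits. This loses too much. Suppose $y=s\,\w^*\cdot\x+\zeta$ with standard Gaussian $\zeta$ and large $s$. Under corruption $\eta$, a single threshold determines $\w^*$ only up to angle about $\eta$, whereas we need angle about $\eta/s$. Different inputs need different thresholds.

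\paragraph{A Vector Field from Thresholds}
We adopt the central idea of~\cite{WZDD25}: cut space into thin bands orthogonal to the current direction $\w$, and choose the test function that maximizes a first moment instead of differentiating a loss. There, the test function reweights the bands and multiplies the label. Here, each band chooses the threshold $t$ for which $\ind\{y>t\}$ has the largest covariance with the part of $\x$ orthogonal to $\w$, and we add these covariance vectors. Monotonicity fixes their signs, so no sign has to be guessed.

The main inequality (Lemma~\ref{lem:weak}) says that if no single threshold is correlated with the index, then the whole conditional law is nearly constant. This exchanges a supremum with an expectation, at a cost of $\sqrt{\log(1/\eta)}$ for the Gaussian. The adversary gains another $\sqrt{\log(1/\eta)}$ by corrupting points far from the origin.

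\paragraph{Log-Concave Marginals}
Bands can now have very different covariances, and noise in a wide band can overwhelm the signal in a narrow one. We show that bands in the same dyadic range of quantiles have comparable variance in every direction orthogonal to $\w$. Each update uses one such group.

\paragraph{Higher Degree}
Polynomials of degree $O(K)$ can split the unknown direction into $K$ pieces and use a different threshold on each. This gains a factor $K$. We search for the direction with a sum-of-squares relaxation, which yields a short list of candidate updates. Exploring a shallow tree of candidates plays the role of the random signs in~\cite{WZDD25}. Conditional higher moments were used to find relevant directions in~\cite{DIKZ25}.

\paragraph{The Lower Bound}
We use $m\approx\log(1/\eta)$ thresholds. The $k$th tail probability jumps by $\beta2^k$ on a halfspace of mass $2^{-k}$. The jumps dominate at different inputs, so together they contribute about $m\beta$ to the error. We cancel the first $K$ moments of each jump with a Legendre correction, following~\cite{DKS17}. All $m$ corrections lie under one envelope of mass $O(K\beta)$, which gives the ratio $m/K$.

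\section{Notation and Preliminaries}

\subsection{Notation}
The letters $c,C$ denote positive universal constants that may change between occurrences, and $\lesssim,\gtrsim,\approx$ hide such constants. The standard Gaussian density is $\varphi$. We assume $d\ge2$ and that $\eps$ is below a small universal constant.

In the upper bounds we fix a model $Q(t|\w^*\cdot\x)$ in $\mathcal M_L$ with error at most $\opt+\eps$. We let $\eta$ be any number between $\opt+10\eps$ and twice that value, and put $\ell=\log(1/\eta)$. We may assume $\eta$ is below a small universal constant, since every hypothesis has error at most $1$. We state errors in terms of $\eta$. The theorems follow by running the algorithms with $\eps^2$ in place of $\eps$, because $\eta\ell^k\lesssim\opt\log^k(e/\opt)+\eps\log^k(1/\eps)$. To treat both kinds of marginals together, set
\[
(\lambda,\chi)=(\sqrt\ell,1)\ \text{ in the Gaussian case},\qquad (\lambda,\chi)=(\ell,\ell)\ \text{ in the log-concave case}.
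\]

\subsection{Log-Concave Distributions}

\begin{fact}[see, e.g., \cite{Bob99,LV07}]\label{fact:lc}
Log-concavity is preserved by affine maps and by conditioning on convex sets. An isotropic log-concave variable $G\in\R$ with density $f$ and distribution function $F$ satisfies $c\min(F,1-F)\le f\le1$ and $\pr[|G|>s]\le e^{1-s}$. An isotropic log-concave density on $\R^2$ is at most $Ce^{-c\|\mathbf z\|_2}$ at each point $\mathbf z$.
\end{fact}

Let $G$ be isotropic log-concave, and standard Gaussian in the Gaussian case. Splitting at $|G|=C\lambda$ shows that every random variable $f$ with $|f|\le1$ satisfies
\begin{equation}\label{eq:res}
|\E[fG]|\le C\lambda\,\E|f|+\eta .
\end{equation}

\subsection{Bands and Dispersion}

Fix a unit vector $\w$. Write $\w^*=\cos\theta\,\w+\sin\theta\,\bv$, where $\theta\in[0,\pi]$ and $\bv\perp\w$ is a unit vector, and let $\x^\perp=\x-(\w\cdot\x)\w$. Put
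\[
\Delta=\frac{\eps}{2L},\qquad \xi=\eps\Delta,\qquad B_j=\{\x:j\Delta\le\w\cdot\x<(j+1)\Delta\},\qquad p_j=\pr[\x\in B_j].
\]
Let $F$ be the distribution function of $\w\cdot\x$ and let $\wh F$ be an empirical version with $\sup|\wh F-F|\le\eps/4$. We \emph{retain} band $j$ if $\wh F(j\Delta)\in[2\eps,1-2\eps]$. All sums over $j$ range over retained bands. Since $p_j\le\Delta\le\eps/2$, the other bands have total mass at most $6\eps$. On a retained band $F\in[\eps,1-\eps]$, so $p_j\gtrsim\xi$ by Fact~\ref{fact:lc}.

A subscript $j$ on $\E$, $\pr$ or $\Cov$ means conditioning on $\x\in B_j$. Let $m_j$ and $\sigma_j$ be the conditional mean and standard deviation of $\bv\cdot\x$. Define the monotone kernel $Q_j(t|g)=Q(t\,|\,j\Delta\cos\theta+g\sin\theta)$, and let
\[
\eta_j=\E_j\sup_t|\D(t|\x)-Q_j(t|\bv\cdot\x)|,\qquad
r_j=\E_j\sup_t|Q_j(t|\bv\cdot\x)-Q_j(t|m_j)|,\qquad R(\w)=\sum_jp_jr_j .
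\]
We call $R(\w)$ the \emph{dispersion} of $\w$. It measures how much the target varies inside the bands.

\begin{lemma}\label{lem:bands}
We have $\sum_jp_j\eta_j\le\eta$. If $\sin\theta\le\xi$, then $R(\w)\le\eta$.
\end{lemma}
\begin{proof}
Let $Z=\w^*\cdot\x$, and let $\Lambda(z)\in[0,L]$ be the length of $Q$ on $(-\infty,z]$. Since $Z$ has density at most $1$, for every $h>0$,
\begin{equation}\label{eq:shift}
\E\sup_{|z-Z|\le h}\sup_t|Q(t|z)-Q(t|Z)|\le\int\big(\Lambda(z+h)-\Lambda(z-h)\big)\dd z\le2Lh .
\end{equation}
On $B_j$, the point $j\Delta\cos\theta+(\bv\cdot\x)\sin\theta$ is within $\Delta$ of $Z$. Hence $\sum_jp_j\eta_j\le\opt+2\eps$.

Next, $\sum_jp_j\sigma_j^2\le1$, so $|\bv\cdot\x-m_j|\le1/\eps$ on the retained bands outside an event of probability $\eps$. If $\sin\theta\le\xi$, then outside this event $j\Delta\cos\theta+m_j\sin\theta$ is within $2\Delta$ of $Z$. Two applications of~\eqref{eq:shift} give $R(\w)\le\eps+2L\Delta+4L\Delta=4\eps$.
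\end{proof}

\section{Robustly Learning Single-Index Distributions}\label{sec:main}

This section proves Theorem~\ref{thm:poly} by analyzing Algorithm~\ref{alg:main}. The vector field $\bH_\w$ is defined in Section~\ref{sec:field}.

\begin{algorithm}[h]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $L,\eps$; sample access to $\D$; whether the marginal is promised to be Gaussian.
\STATE Let $\w$ be any unit vector, $\alpha\gets\xi^4/2$, $\mathcal S\gets\emptyset$.
\FOR{$\lceil2/\alpha^2\rceil+1$ rounds, each with fresh samples}
\STATE Form the bands of $\w$ and add $\mathrm{Fit}(\w)$ to $\mathcal S$.
\STATE If $\bH_\w\ne\mathbf 0$, set $\w\gets(\w+\alpha\bH_\w/\|\bH_\w\|_2)/\sqrt{1+\alpha^2}$.
\ENDFOR
\STATE \textbf{Return:} $\mathrm{Test}(\mathcal S)$.
\end{algorithmic}
\end{algorithm}

The following lemma, proved in Appendix~\ref{app:fit}, reduces learning to finding a direction of small dispersion.

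\begin{lemma}[Fitting and Testing]\label{lem:fit}
With $\poly(d,L,1/\eps,1/\delta)$ samples and time, and with probability $1-\delta$, $\mathrm{Fit}(\w)$ returns a conditional law that depends only on $\w\cdot\x$ and has error $O(R(\w)+\eta)$. In the Gaussian case its output always lies in $\mathcal M_L$. Given a list $\mathcal S$ of outputs of $\mathrm{Fit}$, $\mathrm{Test}(\mathcal S)$ uses $\poly(|\mathcal S|,d,L,1/\eps,1/\delta)$ samples and time, and with probability $0.99$ returns a member of error at most $3\min_{P\in\mathcal S}\err(P)+\eps$.
\end{lemma}

\subsection{The Threshold Vector Field}\label{sec:field}

For a retained band, define the following objects on the space $\w^\perp$:
\[
\bc_{j,t}=\Cov_j(\ind\{y>t\},\x^\perp),\qquad \bS_j=\Cov_j(\x^\perp),\qquad
\|\bc\|_j=\|\bS_j^{-1/2}\bc\|_2=\sup_{\mathbf 0\ne\bu\perp\w}\frac{\bc\cdot\bu}{(\bu^\top\bS_j\bu)^{1/2}} .
\]
The conditional density of a unit projection is at most $1/p_j$, and its conditional second moment is at most $1/p_j$. So the eigenvalues of $\bS_j$ lie in $[cp_j^2,1/p_j]$. Appendix~\ref{app:sample} shows that $\poly(d,L,1/\eps,1/\delta)$ samples give, with probability $1-\delta$, empirical versions such that for all retained $j$,
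\begin{equation}\label{eq:est}
\tfrac12p_j\le\wh p_j\le2p_j,\qquad \tfrac12\bS_j\preceq\wh\bS_j\preceq2\bS_j,\qquad \sup_t\|\wh\bc_{j,t}-\bc_{j,t}\|_j\le\eps .
\end{equation}

We divide the retained bands into \emph{groups}. In the Gaussian case there is a single group. In the log-concave case, for each $q\in\{1/2,1/4,\dots\}$ there is a left group with $\wh F(j\Delta)\in(q/2,q]$ and a right group with $1-\wh F(j\Delta)\in(q/2,q]$. A band with $\wh F(j\Delta)=1/2$ goes to the left group.

Let $t_j$ maximize $\|\wh\bS_j^{-1/2}\wh\bc_{j,t}\|_2$; only the observed labels need to be tried. Put $\bh_j=\wh\bc_{j,t_j}$. Let $\mathcal G$ be the group that maximizes $\sum_{j\in\mathcal G}\wh p_j\|\wh\bS_j^{-1/2}\bh_j\|_2$, and define
\[
\bH_\w=\sum_{j\in\mathcal G}\wh p_j\bh_j\ \in\ \w^\perp .
\]

\begin{proposition}[Alignment]\label{prop:align}
There is a universal $C_1$ such that if~\eqref{eq:est} holds and $R(\w)\ge C_1\lambda^2\chi^2\eta$, then $\bH_\w\neq\mathbf 0$ and $\bH_\w\cdot\bv\ge\xi^3\|\bH_\w\|_2$.
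\end{proposition}

\subsubsection{Technical Machinery for Proposition~\ref{prop:align}}

The first lemma compares the variation of a monotone kernel with the first moments of its thresholds.

\begin{lemma}\label{lem:weak}
Let $G\in\R$ be isotropic log-concave, and standard Gaussian in the Gaussian case. Let $M$ be a monotone kernel, $f_t(g)=M(t|g)-M(t|0)$ and $a_t=\E[Gf_t(G)]$. Then
\[
\E|f_t(G)|\le8a_t\ \text{ for all }t,\qquad\text{and}\qquad \E\sup_t|f_t(G)|\le C\lambda\sup_ta_t+\eta .
\]
\end{lemma}
\begin{proof}
The function $f_t$ is nondecreasing and vanishes at $0$, so $a_t=\E|Gf_t(G)|$. Apply Chebyshev's association inequality conditionally on $G>0$:
\[
\E[Gf_t(G)\ind\{G>0\}]\ge\E[G\ind\{G>0\}]\;\E[f_t(G)\ind\{G>0\}]=\tfrac12\E|G|\;\E[f_t(G)\ind\{G>0\}].
\]
The same holds for $|G|$ and $|f_t|$ on $G<0$. The density of $G$ is at most $1$, so $\E|G|\ge1/4$. This proves the first claim.

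Let $a=\sup_ta_t$. For $g>0$, monotonicity and the first claim give $\sup_t|f_t(g)|\le8a/\bar F(g)$, where $\bar F(g)=\pr[G\ge g]$. The variable $\bar F(G)$ is uniform on $[0,1]$ and $|f_t|\le1$. Hence
\[
\E\big[\sup_t|f_t(G)|\ind\{G>0\}\big]\le\frac\eta2+\int_{\eta/2}^1\frac{8a}{u}\dd u=\frac\eta2+8a\log\frac2\eta .
\]
The negative side is symmetric, which settles the log-concave case. For a Gaussian, $\int_{|g|}^\infty u\varphi(u)\dd u=\varphi(g)$ gives $\sup_t|f_t(g)|\le a/\varphi(g)$. Integrating over $|g|\le\sqrt{2\ell}$ yields $\E\sup_t|f_t(G)|\le2a\sqrt{2\ell}+\eta$.
\end{proof}

The second lemma is the reason for the groups.

\begin{lemma}\label{lem:groups}
If bands $j$ and $k$ belong to the same group, then $\sigma_j\approx\sigma_k$.
\end{lemma}
\begin{proof}
In the Gaussian case $\sigma_j=1$. Otherwise, let the group have parameter $q$, so that $q\ge2\eps$. Condition $\D_\x$ on the convex set $\{F(\w\cdot\x)\le2q\}$ for a left group, or on $\{1-F(\w\cdot\x)\le2q\}$ for a right group. Call the resulting log-concave law $\mu$. Since $|\wh F-F|\le\eps/4$ and $p_j\le\eps/2$, every band of the group lies between the $1/16$ and $15/16$ quantiles of $\w\cdot\x$ under $\mu$.

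By Gram--Schmidt, there is a pair $(Z_1,Z_2)$, isotropic and log-concave under $\mu$, such that $Z_1$ is an affine function of $\w\cdot\x$ and $\bv\cdot\x=b_0+b_1Z_1+b_2Z_2$. The bands of the group have the form $\{z_j\le Z_1<z_j+h\}$ with a common $h$. By Fact~\ref{fact:lc}, each has $\mu$-mass at least $ch$. Conditioned on $B_j$, the pair $((Z_1-z_j)/h,Z_2)$ is therefore supported on $[0,1]\times\R$ with density at most $Ce^{-c|z_2|}$. Every unit projection of this pair has bounded second moment and bounded density, so its covariance lies between $c\mathbf I$ and $C\mathbf I$. Thus $\sigma_j^2\approx b_1^2h^2+b_2^2$, which does not depend on $j$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:align}}

Let $\bc^*_{j,t}=\Cov_j(Q_j(t|\bv\cdot\x),\x^\perp)$, $a_{j,t}=\bc^*_{j,t}\cdot\bv/\sigma_j\ge0$ and $s_j=\|\bh_j\|_j$. Note that $s_j\le1/2+\eps\le1$. Conditioned on $B_j$, every standardized projection of $\x^\perp$ is log-concave, and it is Gaussian in the Gaussian case. So~\eqref{eq:res}, \eqref{eq:est} and Lemma~\ref{lem:bands} give
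\begin{equation}\label{eq:noise}
\sup_t\|\wh\bc_{j,t}-\bc^*_{j,t}\|_j\le e_j:=C\lambda\eta_j+2\eta,\qquad\sum_jp_je_j\lesssim\lambda\eta .
\end{equation}
We claim that in every retained band,
\begin{equation}\label{eq:three}
r_j\lesssim\lambda(s_j+e_j),\qquad s_j\lesssim\chi\,a_{j,t_j}+e_j,\qquad \bh_j\cdot\bv\ge\sigma_j(a_{j,t_j}-e_j).
\end{equation}
Apply Lemma~\ref{lem:weak} with $G=(\bv\cdot\x-m_j)/\sigma_j$ and $M(t|g)=Q_j(t|m_j+\sigma_jg)$, so that $a_t=a_{j,t}$. The choice of $t_j$ gives $a_{j,t}\le\|\bc^*_{j,t}\|_j\le2s_j+e_j$ for all $t$, and the first inequality follows. For the second, in the Gaussian case $\bc^*_{j,t}=a_{j,t}\bv$. In the log-concave case, \eqref{eq:res} with $f=f_t(G)$ and the first part of Lemma~\ref{lem:weak} give $\|\bc^*_{j,t}\|_j\le C\ell a_{j,t}+\eta$. The third inequality is immediate from~\eqref{eq:noise}.

Now take $C_1$ large. The constants $c,C$ below do not depend on it. Summing the first inequality gives $\sum_jp_js_j\ge cC_1\lambda\chi^2\eta$. In the log-concave case, the groups with $q<\eta$ have total mass $O(\eta)$, and there are $O(\ell)$ other groups. By~\eqref{eq:est}, the selected group is within a constant factor of the best one. In both cases, then,
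\[
\sum_{j\in\mathcal G}p_js_j\ge cC_1\lambda\chi\eta,\qquad\text{and hence}\qquad\sum_{j\in\mathcal G}p_ja_{j,t_j}\ge cC_1\lambda\eta
\]
by the second inequality. Let $\sigma=\min_{j\in\mathcal G}\sigma_j\gtrsim\xi$. The third inequality and Lemma~\ref{lem:groups} yield
\[
\bH_\w\cdot\bv\ \ge\ \sigma\Big(\tfrac12\sum_{j\in\mathcal G}p_ja_{j,t_j}-C\sum_jp_je_j\Big)\ \ge\ \sigma\eta\ \gtrsim\ \xi\eps\ \ge\ \xi^{3/2}.
\]
Finally, $\|\bh_j\|_2\le p_j^{-1/2}\lesssim\xi^{-1/2}$, so $\|\bH_\w\|_2\lesssim\xi^{-1/2}$. Thus $\bH_\w\cdot\bv\gtrsim\xi^2\|\bH_\w\|_2$, which suffices because $\xi$ is small.\qed

\subsection{Proof of Theorem~\ref{thm:poly}}

Take $\delta$ inverse polynomial, so that with probability $0.99$ all estimates and all calls to $\mathrm{Fit}$ succeed. Suppose that $R(\w)\ge C_1\lambda^2\chi^2\eta$ in some round. Then $\sin\theta>\xi$ by Lemma~\ref{lem:bands}. By Proposition~\ref{prop:align}, the next iterate $\w'$ is a unit vector with
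\[
\w'\cdot\w^*\ge\frac{\w\cdot\w^*+\alpha\xi^4}{\sqrt{1+\alpha^2}}\ge\w\cdot\w^*+\alpha\xi^4-\alpha^2=\w\cdot\w^*+\alpha^2 .
\]
This cannot happen in every round, as $|\w\cdot\w^*|\le1$. So some iterate has dispersion below $C_1\lambda^2\chi^2\eta$. By Lemma~\ref{lem:fit}, the output has error $O(\lambda^2\chi^2\eta)$. This is $O(\eta\ell)$ in the Gaussian case and $O(\eta\ell^4)$ in the log-concave case.\qed

\section{Trading Time for Accuracy}\label{sec:trade}

In this section $\D_\x$ is the standard Gaussian, so $m_j=0$. The algorithm tries all powers of $2$ in $[\eps,1/4]$ as values of $\eta$, and we analyze a run with a valid value. Put $n=\min(K,\lfloor\ell\rfloor)$ and $T=16\sqrt\ell$. The following statement replaces Proposition~\ref{prop:align}.

\begin{proposition}[List Alignment]\label{prop:list}
There are universal $C_2,c_2>0$ and a subroutine that, given $\w$, uses $d^{O(n)}2^{\polylog(L/\eps)}\poly(1/\delta)$ samples and time and outputs $(L/(\eps\delta))^{O(n)}$ unit vectors orthogonal to $\w$. If $R(\w)\ge C_2\eta\ell/n$, then with probability $1-\delta$ one of them, $\be$, satisfies $|\be\cdot\bv|\ge\kappa:=c_2/\ell^2$.
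\end{proposition}

\subsection{Technical Machinery for Proposition~\ref{prop:list}}

A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials in $\bu$ of degree at most $8n$ such that $\pE1=1$, $\pE q^2\ge0$ and $\pE[(\|\bu\|_2^2-1)q]=0$ whenever the degrees allow. Evaluation at a unit vector is an example. Monomials have pseudo-expectation in $[-1,1]$. A linear objective can be maximized over pseudo-expectations to additive error $\eps$ by a semidefinite program of size $d^{O(n)}$; see~\cite{BS14}. We also use these classical facts about univariate polynomials.

\begin{fact}[see, e.g., \cite{BE95,Sze75}]\label{fact:poly}
Let $q$ have degree at most $k$.
\begin{enumerate}
\item If $|q|\le1$ on $[-1,1]$, then $|q'|\le k^2$ on $[-1,1]$, and $|q(u)|\le|2u|^k$ for $|u|\ge1$.
\item If $q\ge0$ on $\R$, then $q$ is a sum of squares. If $q\ge0$ on $[-1,1]$ and $k$ is even, then $q=q_0+(1-u^2)q_1$ for sums of squares $q_0,q_1$, with both terms of degree at most $k$.
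\end{enumerate}
\end{fact}

Our test polynomials come from the Fej\'er kernel
\[
\mathcal F(\vartheta)=\frac{\sin^2(n\vartheta)}{n^2\sin^2\vartheta}=\frac1n\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\cos(2k\vartheta).
\]
It satisfies $\sum_{a=0}^{n-1}\mathcal F(\vartheta-a\pi/n)=1$ and $\int_0^{\pi/2}\mathcal F=\pi/(2n)$, and $\mathcal F(\vartheta)\ge1/5$ for $|\vartheta|\le2/n$. For $a=0,\dots,n-1$, define
\[
W_a(\sin\vartheta)=\mathcal F(\vartheta-a\pi/n)+\mathcal F(\vartheta+a\pi/n),\qquad S(u)=\frac n2\int_0^uW_0,\qquad \psi_a(g)=S(g/T)\,W_a(g/T).
\]
Each $W_a$ is an even polynomial of degree at most $2n-2$. On $[-1,1]$ the $W_a$ are nonnegative and sum to $2$. On $[0,1]$ we have $\frac15\min(1,nu)\le S(u)\le\pi/2$. So $\psi_a$ is odd, has degree at most $4n$, and is nonnegative on $[0,T]$. Applying Fact~\ref{fact:poly} to every signed sum of the $\psi_a$ gives
\begin{equation}\label{eq:env}
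\sum_a|\psi_a(g)|\le\pi\big(1+(2g/T)^{4n}\big)\qquad\text{for all }g\in\R .
\end{equation}

These tests amplify noise only by a constant, even under a pseudo-expectation.

\begin{lemma}\label{lem:sosnoise}
Let $\x$ be standard Gaussian in any dimension. Let $f_0,\dots,f_{n-1}$ be functions with $\nu(\x):=\max_a|f_a(\x)|\le1$. Every pseudo-expectation satisfies
$\big|\pE\sum_a\E[f_a(\x)\psi_a(\bu\cdot\x)]\big|\le7(\E\nu+\eta)$.
\end{lemma}
\begin{proof}
For fixed $\x$, the two polynomials $\pi\nu(\x)(1+(2g/T)^{4n})\pm\sum_af_a(\x)\psi_a(g)$ are nonnegative by~\eqref{eq:env}, and so are sums of squares in $g$. The quantity in the lemma is therefore at most $\pi\E[\nu(1+q)]$, where $q(\x)=\pE(2\bu\cdot\x/T)^{4n}\ge0$. By Cauchy--Schwarz for $\pE$,
\[
\E q^2\le\pE\,\E(2\bu\cdot\x/T)^{8n}=(2/T)^{8n}(8n-1)!!\le\big(n/(8\ell)\big)^{4n}.
\]
Let $s=2\ell/n\ge2$. Since $q$ has degree $4n$, Gaussian hypercontractivity~\cite{OD14} gives $\|q\|_{L_s}\le s^{2n}\|q\|_{L_2}\le4^{-2n}$. Thus $\E q^s\le4^{-4\ell}\le\eta$. The bound $\nu q\le\nu+q^s$ finishes the proof.
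\end{proof}

The same tests capture an $n/\ell$ fraction of the dispersion.

\begin{lemma}\label{lem:signal}
Let $M$ be a monotone kernel, $G$ a standard Gaussian, and $r=\E\sup_t|M(t|G)-M(t|0)|$. There are thresholds $t_0,\dots,t_{n-1}$ with
$\sum_a\E[M(t_a|G)\psi_a(G)]\ge c\,nr/\ell-C\eta$.
\end{lemma}
\begin{proof}
For $g\ge0$ let $f_t(g)=M(t|g)-M(t|-g)$, which is nonnegative and nondecreasing. Since $\psi_a$ is odd, $\E[M(t|G)\psi_a(G)]=\int_0^\infty f_t\psi_a\varphi$. Put $s_a=\sup_t\int_0^Tf_t\psi_a\varphi$. The intervals
\[
I_a=\{g\in[0,T/4]:|\arcsin(g/T)-a\pi/n|\le\pi/(2n)\}
\]
cover $[0,T/4]$, and each has length at most $\pi T/n$.

Fix $g\in I_a$ and let $h=\min\{1/(1+g),\,T/(8n)\}$. For $g'\in[g+h/2,g+h]$ we have $|\arcsin(g'/T)-a\pi/n|\le2/n$, so $W_a(g'/T)\ge1/5$. Also $\varphi(g')\gtrsim\varphi(g)$ and $f_t(g')\ge f_t(g)$. Therefore
\[
s_a\gtrsim f_t(g)\varphi(g)\min\Big\{h,\ \frac{nh(g+h/2)}T\Big\}\gtrsim\frac{f_t(g)\varphi(g)}T .
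\]
For the last step, note that $h\ge1/T$ because $n\le\ell$. If $h=1/(1+g)$, then $h(g+h/2)=1-h+h^2/2\ge1/2$. If $h=T/(8n)$, then $nh^2/2=2\ell/n\ge2$.

By monotonicity, $|M(t|\pm g)-M(t|0)|\le f_t(g)$. Hence
\[
r\le\eta+2\int_0^{T/4}\sup_tf_t(g)\,\varphi(g)\dd g\le\eta+\frac{CT^2}{n}\sum_as_a .
\]
Choose each $t_a$ to attain at least $s_a/2$. By Lemma~\ref{lem:sosnoise} in dimension one, the region $|G|>T$ changes the sum in the statement by at most $7(\pr[|G|>T]+\eta)\le14\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:list}}

\paragraph{The subroutine.}
In each retained band, form a grid consisting of $-\infty$ and the labels of $\poly(1/\eps,1/\delta)$ samples from that band. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, we may assume that every $t$ has a grid point $t'\le t$ with $\pr_j[t'<y\le t]\le\eps/n$. For each band $j$ and each tuple $(t'_0,\dots,t'_{n-1})$ of its grid points, consider the polynomial
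\[
\Phi(\bu)=\sum_a\E_j\big[\ind\{y>t'_a\}\,\psi_a(\bu\cdot\x^\perp)\big],\qquad\bu\in\w^\perp .
\]
Estimate its coefficients with total absolute error at most $\eps$. Each coefficient is the mean of a variable with variance at most $(2n)^{O(n)}$, so the stated number of samples suffices. Find a pseudo-expectation that maximizes the estimate to within $\eps$. Output the vectors in an orthonormal eigenbasis of $\pE[\bu\bu^\top]$ whose eigenvalues are at least $\kappa^2$. This matrix is positive semidefinite with trace $1$, so there are at most $\kappa^{-2}$ of them.

\paragraph{Analysis.}
Since $\sum_jp_j(\eta_j+\eta)\le2\eta$, some band has
\begin{equation}\label{eq:goodband}
r_j\ge\frac{C_2\ell}{2n}(\eta_j+\eta).
\end{equation}
Take the thresholds $t_a$ that Lemma~\ref{lem:signal} provides for $Q_j$, and their grid points $t'_a$. For independent standard Gaussians $G,G'$, let
\[
\Psi(\rho)=\sum_a\E\big[Q_j(t_a|G)\,\psi_a(\rho G+\sqrt{1-\rho^2}\,G')\big],\qquad\rho\in[-1,1].
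\]
Expanding $\psi_a$ in Hermite polynomials shows that $\Psi$ is a polynomial of degree at most $4n$. We have $\Psi(0)=0$ because $\psi_a$ is odd, and $\Psi(1)\ge cnr_j/\ell-C\eta$.

Conditioned on $B_j$, the vector $\x^\perp$ is standard Gaussian. So the polynomial $\sum_a\E_j[Q_j(t_a|\bv\cdot\x)\psi_a(\bu\cdot\x^\perp)]$ equals $\Psi(\bu\cdot\bv)$ on the unit sphere, and the two differ by a multiple of $\|\bu\|_2^2-1$. Apply Lemma~\ref{lem:sosnoise} with $f_a=\pr_j[y>t'_a\mid\x^\perp]-Q_j(t_a|\bv\cdot\x)$, for which $\E\nu\le\eta_j+\eps$. Every pseudo-expectation then satisfies $|\pE\Phi(\bu)-\pE\Psi(\bu\cdot\bv)|\lesssim\eta_j+\eta$. Compare the computed pseudo-expectation with evaluation at $\bv$. By~\eqref{eq:goodband} with $C_2$ large,
\begin{equation}\label{eq:big}
\pE\Psi(\bu\cdot\bv)\ge\Psi(1)-C(\eta_j+\eta)\gtrsim nr_j/\ell .
\end{equation}

We next bound $\Psi$ from above. Subtracting the constant $Q_j(t_a|0)$ from $Q_j(t_a|G)$ does not change $\Psi$. So Lemma~\ref{lem:sosnoise} in dimension two gives $|\Psi|\le7(r_j+\eta)\le14r_j$ on $[-1,1]$. By Fact~\ref{fact:poly}, $|\Psi(\rho)|\le A|\rho|$ with $A=224n^2r_j$. For every $\gamma>0$, the polynomial $\frac A2(\gamma+\rho^2/\gamma)-\Psi(\rho)$ is thus nonnegative on $[-1,1]$. Modulo the sphere constraint, $1-(\bu\cdot\bv)^2=\|\bu-(\bu\cdot\bv)\bv\|_2^2$. By Fact~\ref{fact:poly}, that polynomial therefore has nonnegative pseudo-expectation at $\rho=\bu\cdot\bv$. Optimizing over $\gamma$ gives
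\[
\pE\Psi(\bu\cdot\bv)\le A\big(\pE(\bu\cdot\bv)^2\big)^{1/2}.
\]
With~\eqref{eq:big}, this yields $\bv^\top\pE[\bu\bu^\top]\bv\gtrsim(n\ell)^{-2}$, which is at least $2\kappa^2$ for small $c_2$. Eigenvalues below $\kappa^2$ contribute at most $\kappa^2$ to this quadratic form. The remaining eigenvalues sum to at most $1$, so one of their eigenvectors has $(\be\cdot\bv)^2\ge\kappa^2$.\qed

\subsection{Proof of Theorem~\ref{thm:trade}}

Build a tree of unit vectors with an arbitrary root and depth $N=\lceil4\kappa^{-2}\log(1/\xi)\rceil$. At a node $\w$, use fresh samples to run $\mathrm{Fit}(\w)$ and the subroutine of Proposition~\ref{prop:list}, with $\delta=1/(1000N)$. For each vector $\be$ that it returns, add as children a net of the unit circle in $\mathrm{span}(\w,\be)$ with angular spacing $\kappa^2\xi/4$. Since $n\le\ell\le\log(1/\eps)$, the tree has $2^{\polylog(L/\eps)}$ nodes. Finally, run $\mathrm{Test}$ on the fitted hypotheses from all nodes and all values of $\eta$.

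Suppose a node has $R(\w)\ge C_2\eta\ell/n$. Then $\sin\theta>\xi$. If the subroutine succeeds, $\w^*$ is at distance at most $\sqrt{1-\kappa^2}\sin\theta$ from one of the planes $\mathrm{span}(\w,\be)$. Some child therefore has an angle $\theta'$ to $\w^*$ with
\[
\sin\theta'\le(1-\kappa^2/2)\sin\theta+\kappa^2\xi/4\le(1-\kappa^2/4)\sin\theta .
\]
Follow such children from the root. With probability $0.99$, all estimates along this one path succeed. After $N$ steps we would have $\sin\theta\le\xi$, so by Lemma~\ref{lem:bands} the path contains a node with $R(\w)<C_2\eta\ell/n$. By Lemma~\ref{lem:fit}, the output is proper and has error $O(\eta\ell/n)=O(\eta(1+\ell/K))$.\qed

\section{The Statistical Query Lower Bound}

An SQ algorithm~\cite{Kea98} submits functions $\phi:\R^d\times\R\to[-1,1]$ and receives $\E_\D\phi$ up to an adversarial error of at most $\tau$, the tolerance. In this section $\eta$ is the parameter of Theorem~\ref{thm:lower}. For a large universal $C_3$, put
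\[
m=\lfloor\log(1/\eta)/10\rfloor,\qquad T=3\sqrt m,\qquad\beta=\eta/(C_3K)\le e^{-10m}.
\]
By taking $c$ small, we may assume that $m$ is large and $m>32C_3K$. Let $G$ be a standard Gaussian, and define $g_k$ by $\pr[G\ge g_k]=2^{-k}$. Then $0=g_1<\dots<g_{m+1}\le2\sqrt m$.

\begin{lemma}[Simultaneous Moment Matching]\label{lem:match}
There are functions $e_1,\dots,e_m$ with $\E\max_k|e_k(G)|\le\eta$ such that each $f_k(g)=\beta2^k\ind\{g\ge g_k\}-e_k(g)$ satisfies $|f_k|\le1/(2(m+1))$, and $\E[f_k(G)q(G)]=0$ for every polynomial $q$ of degree at most $K$.
\end{lemma}
\begin{proof}
Let $\mathcal L_i$ be the Legendre polynomials. They are orthogonal on $[-1,1]$, are bounded by $1$ there, and have $\int_{-1}^1\mathcal L_i^2=1/(i+1/2)$. Bernstein's inequality~\cite[Theorem~7.3.3]{Sze75} gives $|\mathcal L_i(u)|\lesssim(i+1)^{-1/2}$ for $|u|\le2/3$.

For $i\le K$ let $b_{k,i}=\E[\mathcal L_i(G/T)\mid G\ge g_k]$. For $g>2\sqrt m$, Fact~\ref{fact:poly} and $K\le m/10$ give $|\mathcal L_i(g/T)|\le(2g/T)^K\le e^{g^2/30}$. This range contributes at most $2^m\int_{2\sqrt m}^\infty e^{g^2/30}\varphi(g)\dd g\lesssim e^{-m}$ to $b_{k,i}$. Hence $|b_{k,i}|\lesssim(i+1)^{-1/2}$, uniformly in $k$. Define
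\[
e_k(g)=\frac{\beta\,\ind\{|g|\le T\}}{T\varphi(g)}\sum_{i=0}^K(i+\tfrac12)\,b_{k,i}\,\mathcal L_i(g/T).
\]
By orthogonality, $\E[e_k(G)\mathcal L_i(G/T)]=\beta b_{k,i}=\E[\beta2^k\ind\{G\ge g_k\}\mathcal L_i(G/T)]$ for $i\le K$. This is the moment condition. Since $\int_{-1}^1|\mathcal L_i|\lesssim(i+1)^{-1/2}$,
\[
\E\max_k|e_k(G)|\lesssim\beta\sum_{i=0}^K\sqrt{i+1}\int_{-1}^1|\mathcal L_i|\lesssim K\beta,
\]
which is at most $\eta$ for large $C_3$. Finally, $|f_k|\lesssim\beta(2^m+K^2e^{9m/2})$, which is below $1/(2(m+1))$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a unit vector $\bv$, define $\D_\bv$ by drawing $\x$ from the standard Gaussian and $y\in\{0,\dots,m\}$ with
\[
\pr[y\ge k\mid\x]=1-\frac k{m+1}+f_k(\bv\cdot\x),\qquad k=1,\dots,m .
\]
The bound on $|f_k|$ makes this a probability law. Define $P_\bv$ in the same way, with $\beta2^k\ind\{g\ge g_k\}$ in place of $f_k(g)$. It comes from a monotone kernel of length at most $\sum_k\beta2^k\le1$, and $\dist(P_\bv,\D_\bv)\le\eta$. So $\opt\le\eta$.

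Random unit vectors give a set $V$ of size $e^{\Omega(\sqrt d)}$ with $|\bv\cdot\bv'|\le d^{-1/4}$ for distinct $\bv,\bv'\in V$.

\emph{The instances are far apart.} Fix distinct $\bv,\bv'\in V$. On the event that $\bv\cdot\x\in[g_k,g_{k+1})$ and $\bv'\cdot\x<0$, the probabilities of $y\ge k$ under $P_\bv$ and $P_{\bv'}$ differ by $\beta2^k$. These $m$ events are disjoint. The $k$th has probability at least $2^{-k-1}/4$, because $g_{m+1}d^{-1/4}$ is small. Hence
\[
\dist(\D_\bv,\D_{\bv'})\ge m\beta/8-2\eta>m\beta/16 .
\]
So any hypothesis has error at most $m\beta/32$ for at most one $\bv\in V$. Note that $m\beta/32\gtrsim\eta\log(1/\eta)/K$.

\emph{Each query detects few instances.} Let $\D_0$ have Gaussian $\x$ and an independent uniform label. Work in the space of $\R^m$-valued functions that are square integrable under the Gaussian. Put $\mathbf f_\bv=(f_k(\bv\cdot\x))_{k\le m}$. For a query $\phi$, put $\mathbf q=(\phi(\x,k)-\phi(\x,k-1))_{k\le m}$. Then
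\[
\E_{\D_\bv}\phi-\E_{\D_0}\phi=\langle\mathbf f_\bv,\mathbf q\rangle,\qquad\|\mathbf q\|^2\le4m,\qquad|\langle\mathbf f_\bv,\mathbf f_{\bv'}\rangle|\le\frac{|\bv\cdot\bv'|^{K+1}}{4m}.
\]
The last bound holds because the Hermite coefficients of $f_k$ vanish up to degree $K$. Let $\tau=d^{-K/8}$, and suppose $N$ vectors of $V$ have $|\langle\mathbf f_\bv,\mathbf q\rangle|>\tau$. Cauchy--Schwarz, applied to a signed sum of their functions $\mathbf f_\bv$, gives $N^2\tau^2\le N+N^2d^{-(K+1)/4}$. Thus $N\le2d^{K/4}$.

Draw $\bv$ uniformly from $V$, and let the oracle answer $\E_{\D_0}\phi$ whenever this is a valid answer. Fix the randomness of an algorithm that makes $q$ queries of tolerance at least $\tau$. For all but $2qd^{K/4}$ choices of $\bv$, it sees the same answers and outputs the same hypothesis. Its success probability is therefore at most $(1+2qd^{K/4})/|V|$. Since $K\le d^{1/4}$, success probability $2/3$ requires $q\ge e^{c\sqrt d}$.
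\end{proof}

\section{Conclusions and Future Directions}

Monotone single-index models can be learned robustly without knowing the link or the law of the noise, with error nearly linear in the misspecification alone. For Gaussian inputs, our upper and lower bounds determine the approximation ratio at every exponent of $d$, from polynomial time to the point where the ratio becomes constant. For log-concave marginals, the optimal power of the logarithm lies between $1$ and $4$, and our hypothesis is single-index but need not be monotone. Closing these two gaps, and reducing the degree of the polynomial running time, which we have not optimized, remain open.

\appendix
\section{Omitted Proofs from Section~\ref{sec:main}}

\subsection{Determining the Sample Complexity}\label{app:sample}

We compute $\wh F$ from a separate batch, and its accuracy follows from the DKW inequality. There are $O(1/\xi)$ retained bands, each of mass $\Omega(\xi)$. Polynomially many samples therefore estimate every $p_j$ within a factor $2$ and place any desired polynomial number $N$ of points in each band.

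Within a band, each coordinate $X$ of $\x^\perp$ has fourth moment $O(1/\xi)$, and $\bS_j\succeq c\xi^2\mathbf I$ on $\w^\perp$. So entrywise accuracy $\poly(\xi/d)$ in the relevant moments implies~\eqref{eq:est}. Chebyshev's inequality gives this accuracy for first and second moments, and the DKW inequality gives it for $\pr_j[y>t]$ uniformly in $t$. For $\E_j[X\ind\{y>t\}]$, symmetrize and sort the samples by label. The supremum over $t$ is then at most a maximum of partial sums with random signs, and Doob's inequality gives
\[
\E\sup_t\Big|\frac1N\sum_{i=1}^NX_i\ind\{y_i>t\}-\E_j[X\ind\{y>t\}]\Big|\le4\sqrt{\E_j[X^2]/N}.
\]
Markov's inequality and a union bound over bands and coordinates complete the proof.

\subsection{Proof of Lemma~\ref{lem:fit}}\label{app:fit}

\paragraph{Fitting.}
Let $\wh D_j(t)$ be the empirical tail function of the labels in band $j$. By the DKW inequality it is uniformly within $\eps$ of $\E_j\D(t|\x)$. Hence
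\begin{equation}\label{eq:hist}
\sup_t|\wh D_j(t)-Q_j(t|m_j)|\le\eta_j+r_j+\eps .
\end{equation}
Predict $\wh D_j$ on each retained band and any fixed label elsewhere. The error is at most $\sum_jp_j(2\eta_j+2r_j+\eps)+6\eps\le2R(\w)+3\eta$.

In the Gaussian case we project this hypothesis onto $\mathcal M_L$ by a linear program. Its variables are $A_j(t)\in[0,1]$, for retained $j$ and observed labels $t$. We require that $A_j(t)$ is nonincreasing in $t$, vanishes at the largest label, and is monotone in $j$, and that $\sum_j\max_t|A_{j+1}(t)-A_j(t)|\le L$, the sum being over adjacent retained bands. We minimize $\sum_jp_j\max_t|A_j(t)-\wh D_j(t)|$, trying both directions of monotonicity in $j$.

Since $m_j=0$, the values $Q_j(t|m_j)=Q(t|j\Delta\cos\theta)$, reset to $0$ at the largest label, are feasible. By~\eqref{eq:hist}, the optimum is at most $R(\w)+2\eta$. Extend the solution to right-continuous step functions of $t$ that equal $1$ below the smallest label. The retained bands are consecutive, and beyond them we repeat the first and the last law. The result is a member of $\mathcal M_L$ with direction $\pm\w$ and error $O(R(\w)+\eta)$.

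\paragraph{Testing.}
We use the minimum distance method~\cite{Yat85}. The hypotheses are step functions of $t$. So for each pair $P,P'\in\mathcal S$ we can compute a threshold $t(\x)$ and a sign $s(\x)$ with
\[
s(\x)\big(P(t(\x)|\x)-P'(t(\x)|\x)\big)=\sup_t|P(t|\x)-P'(t|\x)| .
\]
This defines a functional $\Gamma(U)=\E[s(\x)U(t(\x)|\x)]$ on conditional laws. It satisfies $|\Gamma(U)-\Gamma(U')|\le\dist(U,U')$, with equality for the pair $P,P'$. Moreover $\Gamma(\D)=\E[s(\x)\ind\{y>t(\x)\}]$.

By Hoeffding's inequality, $O(\eps^{-2}\log(2|\mathcal S|))$ fresh samples estimate $\Gamma(U)-\Gamma(\D)$ to within $\eps/2$ for all these functionals and all $U\in\mathcal S$. Return the hypothesis $\wh P$ whose largest estimated discrepancy is smallest in absolute value. Let $P^*$ be the best member of $\mathcal S$ and let $\Gamma$ be the functional of the pair $\wh P,P^*$. Then
\[
\dist(\wh P,P^*)\le|\Gamma(\wh P)-\Gamma(\D)|+|\Gamma(P^*)-\Gamma(\D)|\le2\,\err(P^*)+\eps,
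\]
and so $\err(\wh P)\le3\,\err(P^*)+\eps$.\qed

\end{document}
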